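\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\Bf}{B_{\mathrm f}}

\title{\LARGE Predictive Self-Entropy for Markov Sources of High Order:\\ Exponential Departures from the Factor Two}
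\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonuniform memoryless source of full support, the cumulative predictive self-entropy of a Dirichlet coder has asymptotically twice the mean-square error of its code length. Sch\"urmann proved this and showed that for strictly positive Markov sources the factor becomes $\rho=1+\nu/\sigma^2$, where $\nu$ is the mean conditional varentropy and $\sigma^2$ is the varentropy rate. We study how far from two this factor can be. Fix an alphabet size $m$ and a lower bound $\delta\in(0,1/m)$ on all transition probabilities, and let $B$ be the largest Bhattacharyya distance between two distributions obeying this bound. We prove that every nonuniform source of order $r$ in this class satisfies
\[
e^{-rB-O(\sqrt r)}\le\rho-1\le e^{rB+O(\sqrt r)}.
\]
As $r\to\infty$, the lower exponent is attained for every $m\ge2$ and the upper exponent for every $m\ge3$. For $m=2$ our construction reaches Berlekamp's zero-rate feedback exponent, which is at least $2B/3$, and the exact upper exponent remains open. The sources with large $\rho$ have exponentially small varentropy rate. They regulate their accumulated information with a buffer and store the buffer state in their own output by a feedback code.
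\end{abstract}

\section{Introduction}
A sequential coder issues a distribution $Q_t$ and then observes a symbol $X_t$. Two running totals estimate the entropy of the data, the code length and the cumulative predictive self-entropy:
\begin{equation}\label{eq:LS}
L_n=-\sum_{t\le n}\log Q_t(X_t),\qquad S_n=\sum_{t\le n}H(Q_t).
\end{equation}
Sch\"urmann \cite{Sch} compared them for Dirichlet predictors. For a nonuniform memoryless source of full support, the ratio of the mean-square errors of $S_n/n$ and $L_n/n$ tends to two. For a nonuniform, strictly positive Markov source with a context-wise predictor, it tends to
\begin{equation}\label{eq:rho}
\rho=1+\frac{\nu}{\sigma^2}.
\end{equation}
Here $\nu$ is the mean variance of the information in one symbol given its context, and $\sigma^2$ is the asymptotic variance, per symbol, of the accumulated information. He also observed that $\rho=2$ when all contexts have the same entropy.

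The memoryless constant does not depend on the source. This paper asks what source-independent statement can replace it when there is memory. Some restriction is needed, since chains with forbidden transitions can have $\sigma^2=0<\nu$. We therefore keep every transition probability above a fixed $\delta\in(0,1/m)$, where $m$ is the alphabet size. When $\delta$ is close to $1/m$, every symbol is nearly uniform whatever the past, and a bound on $\rho$ in terms of $\delta$ alone may seem plausible.

No such bound exists. For every fixed $\delta$, the largest value of $\rho$ grows exponentially with the order $r$, and the smallest approaches one exponentially fast. For $m\ge3$ both exponents equal one explicit Bhattacharyya distance $B$. For $m=2$ the second exponent is again $B$, and we locate the first between $2B/3$ and $B$. Both extremes are reached by sources whose context entropies are arbitrarily close to one another. We also find the exponential rate at which these entropies must agree for the factor two to be guaranteed.

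The main work is to make $\sigma^2$ small. A source can do this by lowering its entropy slightly after it has produced too much information, and raising it after it has produced too little. This requires an exact account of its entire past, whereas a Markov source sees only $r$ symbols. We let the source retransmit the account to itself continually. The constraint that each symbol have probability at least $\delta$ acts as a symmetric channel, and the source has noiseless feedback because it sees its own output. The error exponent of this transmission becomes the exponent of $\sigma^2$.

\subsection{Relation to prior work}
Formula \eqref{eq:rho} is from \cite{Sch}, which does not examine its range. The quantity $\sigma^2$ is also called the minimal coding variance \cite{Kon}. For ergodic Markov sources it equals the dispersion of optimal lossless compression \cite[Thm.~22]{KV}. The chains with $\sigma^2=0$ were characterized by Yushkevich \cite{Yus} and Kontoyiannis \cite{Kon}; the maximal-entropy chains of Parry \cite{Par} are the standard examples. That characterization gives $\sigma^2>0$ for a strictly positive nonuniform source, without a rate. Quantitative variance bounds of Dobrushin type \cite{SV} concern functions of a single state and use a one-step ergodic coefficient, which vanishes for the context chain when $r\ge2$. For $m=2$, our class consists of the finite-memory Santha--Vazirani sources \cite{SaV}, whose learning complexity was recently studied by Skorski \cite{Sko}. We know of no earlier determination of the extremal exponents of $\nu/\sigma^2$.

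Several tools are borrowed. It is known that feedback does not improve the error exponents of two messages; see \cite{Ber,NZ}. Lemma~\ref{lem:overlap} is a weighted form of the corresponding Chernoff bound. Lemma~\ref{lem:buffer} combines finite-precision arithmetic coding \cite{Ris,Pas} with buffer-driven rate control, as in \cite{FM}. Lemma~\ref{lem:code} is a form of zero-rate feedback coding for symmetric channels, a subject developed by Berlekamp \cite{Ber}, Zigangirov \cite{Zig}, and D'yachkov \cite{Dya}. We prove the pairwise version that we need and claim no new channel-coding exponent. Lemma~\ref{lem:markers} is a quantitative marker lemma in the manner of Krieger \cite{Kri}, proved with the ruling-set algorithm of Awerbuch, Goldberg, Luby, and Plotkin \cite{AGLP}. The use of a majority rule to create long-lived phases follows Bramson and Kalikow \cite{BK}. What we add is the weighted overlap inequality, the self-transmitting buffer, and the control argument that turns it into a Markov source of small variance.

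\section{Model and Definitions}\label{sec:model}
Fix $m\ge2$ and $0<\delta<1/m$, and let $\Acal=\mathbb Z/m\mathbb Z$. Logarithms are natural. For a distribution $p$ on $\Acal$, let $H(p)$ and $V(p)$ be the mean and variance of $-\log p(X)$ when $X\sim p$. Put
\[
\Delta_\delta=\{p:\ p(a)\ge\delta\text{ for all }a\},\qquad q=1-(m-1)\delta,\qquad b=\log(1/\delta).
\]
The vertices of $\Delta_\delta$ are the distributions $v_c$, $c\in\Acal$, with $v_c(c)=q$ and $v_c(a)=\delta$ for $a\ne c$. They share the varentropy $V_\delta=V(v_0)>0$. Define
\begin{equation}\label{eq:B}
B=-\log\bigl(2\sqrt{q\delta}+(m-2)\delta\bigr)=-\log\bigl(1-(\sqrt q-\sqrt\delta)^2\bigr)>0
\end{equation}
and
\begin{equation}\label{eq:Bf}
\Bf=\begin{cases}
B,&m\ge3,\\
-\log\bigl(q^{1/3}\delta^{2/3}+q^{2/3}\delta^{1/3}\bigr),&m=2.
\end{cases}
\end{equation}
For $m=2$, this is Berlekamp's zero-rate feedback exponent of the binary symmetric channel \cite{Ber}. In that case the inequalities $2(q\delta)^{1/6}\le q^{1/3}+\delta^{1/3}\le2^{2/3}$ give $2B/3\le\Bf\le B$. For every $m$ we have $2\delta\le e^{-B}\le e^{-\Bf}$.

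A source of order $r\ge1$ is given by its \emph{rows} $P_w$, $w\in\Wcal=\Acal^r$, where $P_w$ is the law of $X_t$ when the context $W_t=X_{t-r}^{t-1}$ equals $w$. Let $\Mcal_r(\delta)$ be the set of stationary sources of order $r$ with all rows in $\Delta_\delta$, excluding the uniform i.i.d.\ source. The context chain is irreducible and aperiodic. Denote its transition matrix by $\sP$ and its stationary law by $\pi$, and let $W\sim\pi$. Set
\[
H_w=H(P_w),\qquad h=\E H_W,\qquad I_t=-\log P_{W_t}(X_t),
\]
and
\begin{equation}\label{eq:nusigma}
\nu=\E V(P_W),\qquad \sigma^2=\lim_{n\to\infty}\frac1n\Var\Bigl(\sum_{t=1}^nI_t\Bigr).
\end{equation}
Every source in $\Mcal_r(\delta)$ has $\nu>0$.

The context-wise Dirichlet predictor takes $Q_t(a)$ proportional to a fixed positive pseudo-count plus the number of earlier occurrences of $a$ after the context $W_t$. For this predictor, \cite[Thm.~2]{Sch} states that
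\[
n\,\E(L_n/n-h)^2\to\sigma^2,\qquad n\,\E(S_n/n-h)^2\to\sigma^2+\nu .
\]
This gives $\rho=\rho(P)$ in \eqref{eq:rho} its meaning. Our proofs use only the definitions \eqref{eq:nusigma}.

Let $g$ solve the Poisson equation $g(w)-\sP g(w)=H_w-h$. Then
\begin{equation}\label{eq:xi}
\xi_t=I_t-h+g(W_{t+1})-g(W_t)
\end{equation}
is a stationary martingale difference sequence, and $\sigma^2=\E\xi_t^2$. We write $\osc k=\max k-\min k$. The letter $C$ denotes constants that may change from line to line and never depend on $r$ or on the source.

\section{Main Results}\label{sec:main}
Throughout, $m$ and $\delta$ are fixed. We begin with bounds that hold for every source in the class.

\begin{theorem}[Bounds on the Markov factor]\label{thm:bounds}
There is $C=C(m,\delta)$ such that, for every $r\ge1$ and $P\in\Mcal_r(\delta)$, we have $\sigma^2>0$,
\begin{equation}\label{eq:range}
e^{-rB-C\sqrt r}\le\rho(P)-1\le e^{rB+C\sqrt r},
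\end{equation}
and
\begin{equation}\label{eq:stability}
(\sigma-\sqrt\nu)^2\le e^{rB+C\sqrt r}\Var(H_W).
\end{equation}
\end{theorem}

A source whose rows are all vertices of $\Delta_\delta$ has constant $H_w$, so its factor is exactly two. Our main example is an arbitrarily small perturbation of such a source.

\begin{theorem}[Exponentially small varentropy rate]\label{thm:large}
For every $\epsilon>0$ and all sufficiently large $r$, there is $P\in\Mcal_r(\delta)$ such that every row is within $\epsilon$ of a vertex of $\Delta_\delta$ in the maximum norm, and
\begin{equation}\label{eq:large}
\nu\ge V_\delta-\epsilon,\qquad \sigma^2\le e^{-r(\Bf-\epsilon)}.
\end{equation}
\end{theorem}

The opposite extreme has a simpler construction.

\begin{proposition}[Factor close to one]\label{prop:small}
Fix $0\le\beta<B$. For all sufficiently large $r$, there is $P\in\Mcal_r(\delta)$ such that every row is within $O(1/r)$ of a vertex of $\Delta_\delta$, and
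\[
\Var(H_W)\le e^{-\beta r}\nu,\qquad \rho(P)-1\le e^{-r(B-\beta)+O(r^{2/3})}.
\]
\end{proposition}

\begin{corollary}[Extremal exponents]\label{cor:range}
As $r\to\infty$,
\begin{align}
\inf_{P\in\Mcal_r(\delta)}\rho(P)&=1+e^{-rB+o(r)}\qquad(m\ge2),\label{eq:inf}\\
\sup_{P\in\Mcal_r(\delta)}\rho(P)&=e^{rB+o(r)}\qquad(m\ge3).\label{eq:sup}
\end{align}
For $m=2$ the supremum lies between $e^{r\Bf-o(r)}$ and $e^{rB+o(r)}$. For $m\ge3$ and fixed $\nu_0\in(0,V_\delta)$, the infimum of $\sigma^2$ over sources in $\Mcal_r(\delta)$ with $\nu\ge\nu_0$ is $e^{-rB+o(r)}$.
\end{corollary}

The same constant measures how far the condition of equal context entropies in \cite{Sch} can be relaxed.

\begin{corollary}[Threshold for the factor two]\label{cor:threshold}
Let $m\ge2$, fix $\beta\ge0$, and consider the sources in $\Mcal_r(\delta)$ with $\Var(H_W)\le e^{-\beta r}\nu$. If $\beta>B$, then $\rho\to2$ uniformly over these sources as $r\to\infty$. If $\beta<B$, the infimum of $\rho$ over them is $1+e^{-r(B-\beta)+o(r)}$.
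\end{corollary}

\section{A Weighted Overlap Bound}\label{sec:overlap}
If $\sigma^2$ is small, then by \eqref{eq:xi} the log-likelihood ratio between the futures of two contexts is nearly constant wherever both futures are likely. The next lemma limits how well this can hold.

\begin{lemma}[Weighted overlap]\label{lem:overlap}
Let $\mu,\mu'$ be laws on $\Acal^r$ under which the conditional law of each symbol, given the preceding ones, lies in $\Delta_\delta$. For every real $d$,
\begin{equation}\label{eq:overlap}
\sum_{x\in\Acal^r}\min\{\mu(x),\mu'(x)\}\Bigl(d+\log\frac{\mu(x)}{\mu'(x)}\Bigr)^2\ge e^{-rB-C\sqrt r}\,d^2,
\end{equation}
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}
By symmetry assume $d>0$. Put $Y_t=d+\log(\mu(x_1^t)/\mu'(x_1^t))$, whose increments are bounded by $b$, and put $\Gamma=4b\sqrt r>1$.

For $p,p'\in\Delta_\delta$ and $\theta\in[0,1]$, let $\zeta(\theta)=\sum_ap(a)^\theta p'(a)^{1-\theta}$. This expression is concave in each of $p$ and $p'$, so its minimum over $p,p'$ occurs at two vertices. It equals one at equal vertices and $q^\theta\delta^{1-\theta}+q^{1-\theta}\delta^\theta+(m-2)\delta$ at distinct ones. Hence $\zeta(\theta)\ge e^{-B}$. Since $\zeta(0)=\zeta(1)$, we can choose $\theta\in(0,1)$ with $\zeta'(\theta)=0$. The distribution $p^*=p^\theta(p')^{1-\theta}/\zeta(\theta)$ then satisfies
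\begin{equation}\label{eq:tilt}
\sum_ap^*(a)\log\frac{p(a)}{p'(a)}=0,\qquad
\log\frac{p(a)}{p^*(a)}\ge-B+(1-\theta)\log\frac{p(a)}{p'(a)}.
\end{equation}

Consider a prefix $y$ of length $t$ with $Y_t\ge\Gamma$. Extend it to length $r$ by drawing each symbol from the distribution $p^*$ associated with the current conditional laws of $\mu$ and $\mu'$. Call the resulting law $\mu^*(\cdot\mid y)$, and let $\theta_u$ be the parameter used at time $u$. Under this law, both $Y_r-Y_t$ and $\sum_{u=t+1}^r(1-\theta_u)(Y_u-Y_{u-1})$ are martingale sums of variance at most $rb^2$. By Chebyshev's inequality, with probability at least $1/2$ both have absolute value at most $\Gamma/2$. On that event $Y_r\ge Y_t/2$, and \eqref{eq:tilt} gives
\[
\min\{\mu(x\mid y),\mu'(x\mid y)\}\ge e^{-rB-\Gamma}\mu^*(x\mid y).
\]
The extensions of $y$ therefore contribute at least
\begin{equation}\label{eq:contribution}
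\tfrac18e^{-rB-\Gamma}\min\{\mu(y),\mu'(y)\}\,Y_t^2
\end{equation}
to the left side of \eqref{eq:overlap}. If $t=r$, this bound holds trivially for any value of $Y_t$.

If $d\ge\Gamma$, take $y$ empty. Otherwise let $\tau$ be the first time at which $Y_t\ge\Gamma$, or $r$ if there is none. The process $e^{-Y_t}$ is a $\mu$-martingale, so
\[
\frac d{2\Gamma}\le1-e^{-d}=\E_\mu(1-e^{-Y_\tau})\le\E_\mu|Y_\tau|.
\]
Each stopped prefix $y$ has $Y_\tau\le\Gamma+b$, and hence $\mu'(y)\ge e^{-\Gamma-b}\mu(y)$. Summing \eqref{eq:contribution} over the stopped prefixes gives the lower bound $e^{-rB-2\Gamma-b}d^2/(32\Gamma^2)$.
\end{proof}

\begin{lemma}[Variance of the Poisson solution]\label{lem:poisson}
Every $P\in\Mcal_r(\delta)$ satisfies $\Var g(W)\le e^{rB+C\sqrt r}\sigma^2$.
\end{lemma}

\begin{proof}
On the event $\{W_1=w,\ X_1^r=x\}$ we have $W_{r+1}=x$, and $\xi_1+\dots+\xi_r$ equals
\[
\Xi(w,x)=-\log\sP^r(w,x)-rh+g(x)-g(w).
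\]
Thus $\sum_{w,x}\pi(w)\sP^r(w,x)\Xi(w,x)^2=r\sigma^2$. Apply Lemma~\ref{lem:overlap} with $\mu=\sP^r(w,\cdot)$, $\mu'=\sP^r(w',\cdot)$, and $d=g(w)-g(w')$. The bracket in \eqref{eq:overlap} is $\Xi(w',x)-\Xi(w,x)$, so
\[
e^{-rB-C\sqrt r}(g(w)-g(w'))^2\le2\sum_x\mu(x)\Xi(w,x)^2+2\sum_x\mu'(x)\Xi(w',x)^2.
\]
Average over independent $w,w'\sim\pi$. The right side becomes $4r\sigma^2$, and the claim follows after enlarging $C$.
\end{proof}

\section{A Source That Transmits Its Own Buffer}\label{sec:construction}
Fix $\gamma>0$ with $e^\gamma\delta<1/m$ and $4\gamma<\Bf$. In this section $r$ is large, and constants may depend on $\gamma$. We first build a finite-state machine whose accumulated information telescopes, except at rare steps. We then show that its state can be recovered from its last $r$ symbols, and finally replace it by a source of order $r$.

\begin{lemma}[Buffer]\label{lem:buffer}
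There are a set $\Scal$ with $2\le|\Scal|\le Cr^2$, a state $s_1\in\Scal$, laws $p_s\in\Delta_\delta$ with $p_s\le e^\gamma v_0$ pointwise, maps $f:\Scal\times\Acal\to\Scal$ and $G:\Scal\to[-r^2,r^2]$, and $h_0\in[0,b]$ with the following property. If $Z_t$ is drawn from $p_{s_t}$ and $s_{t+1}=f(s_t,Z_t)$, then at each time $t$ the identity
\begin{equation}\label{eq:balance}
-\log p_{s_t}(Z_t)=h_0+G(s_{t+1})-G(s_t)
\end{equation}
fails with probability at most $Ce^{-r^2/C}$.
\end{lemma}

\begin{proof}
Choose $\delta'\in(\delta,e^\gamma\delta)$, and let $v_0'$ be the vertex of $\Delta_{\delta'}$ favoring $0$. Then $H(v_0)<H(v_0')$. Choose positive integers $j_0,k_0$ such that $h_0=(j_0/k_0)\log2$ lies strictly between these entropies. For a large constant integer $A_0$, consider pairs of integers $s=(A,i)$ with $A_0\le A<2A_0$, and put
\[
G(A,i)=\frac i{k_0}\log2-\log\frac A{A_0}.
\]
Let $\Scal$ consist of the pairs with $|G|\le r^2$, and let $s_1=(A_0,0)$.

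In state $s$, split $A$ into integers $A(z)$, $z\in\Acal$. For $z\ne0$, let $A(z)=\lceil\delta A\rceil$ if $G(s)>0$ and $A(z)=\lceil\delta'A\rceil$ otherwise. Let $A(0)$ be the remainder, and set $p_s(z)=A(z)/A$. For large $A_0$ we have $p_s\in\Delta_\delta$ and $p_s\le e^\gamma v_0$. Moreover, for a constant $\kappa_0>0$,
\begin{equation}\label{eq:drift}
H(p_s)\le h_0-\kappa_0\ \text{ if }G(s)>0,\qquad H(p_s)\ge h_0+\kappa_0\ \text{ if }G(s)\le0.
\end{equation}
Given $z$, let $j\ge0$ be the integer with $A_0\le2^jA(z)<2A_0$, and put $s'=(2^jA(z),\,i+k_0j-j_0)$. Direct substitution gives $G(s')-G(s)=-\log p_s(z)-h_0$. Define $f(s,z)=s'$ if $s'\in\Scal$, and reset to $f(s,z)=s_1$ otherwise. Then \eqref{eq:balance} can fail only at a reset.

We have $|G(s')-G(s)|\le b$ and $|G(f(s,z))|\le|G(s')|$. If $|G(s)|>b$, then $|G(s')|-|G(s)|$ has mean at most $-\kappa_0$, by \eqref{eq:drift}. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for a small constant $\kappa>0$,
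\[
\E e^{\kappa|G(s_{t+1})|}\le(1-\kappa\kappa_0/2)\,\E e^{\kappa|G(s_t)|}+e^{2\kappa b}.
\]
Hence $\sup_t\E e^{\kappa|G(s_t)|}\le C$. A reset requires $|G(s_t)|>r^2-b$, so Markov's inequality finishes the proof.
\end{proof}

Next we construct a feedback code with message set $\Scal$ for the channel $c\mapsto v_c$. It sends the symbol $c(i,y)$ when the message is $i$ and the word $y$ has been received. The likelihoods are given by $\Lambda_i(\emptyset)=1$ and $\Lambda_i(ya)=\Lambda_i(y)v_{c(i,y)}(a)$.

\begin{lemma}[Feedback code]\label{lem:code}
There are a code $c$ and positive numbers $\phi(a\mid y)$ such that, for every word $y$ and all distinct $i,j\in\Scal$,
\begin{equation}\label{eq:code}
\sum_a\phi(a\mid y)\le e^{-\Bf+\gamma},\qquad
\sqrt{\Lambda_i(y)\Lambda_j(y)}\le r^C\prod_{k=1}^{|y|}\phi(y_k\mid y_1^{k-1}).
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=8\gamma/b^2$ and define
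\[
\Phi(y)=\Bigl(\sum_{\{i,j\}}\bigl(\Lambda_i(y)\Lambda_j(y)\bigr)^{\theta/2}\Bigr)^{1/\theta},\qquad
\phi(a\mid y)=\frac{\Phi(ya)}{\Phi(y)},
\]
where the sum is over two-element subsets of $\Scal$. The second inequality in \eqref{eq:code} holds for any code, because $\sqrt{\Lambda_i\Lambda_j}\le\Phi$ and $\Phi(\emptyset)\le|\Scal|^{2/\theta}$.

We choose $c(\cdot,y)$ by induction on $|y|$. Draw a pair $\{i,j\}$ with probability proportional to its term in $\Phi(y)^\theta$. Give each message a weight equal to half the probability that it belongs to this pair. These weights sum to one, and each is at most $1/2$. Let $\Omega_a$ be the total weight of the messages that are assigned the symbol $a$. Hoeffding's lemma, for a variable with values in $[-b,0]$, gives
\[
\phi(a\mid y)=\Bigl(\E\exp\Bigl\{\frac\theta2\bigl(\log v_{c(i,y)}(a)+\log v_{c(j,y)}(a)\bigr)\Bigr\}\Bigr)^{1/\theta}
\le e^\gamma q^{\Omega_a}\delta^{1-\Omega_a}.
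\]

List the messages in any order, and find the one at which the cumulative weight first exceeds $1/2$. Its predecessors, the message itself, and its successors form three classes, each of weight at most $1/2$. If $m\ge3$, assign different symbols to the three classes. Then $\Omega$ is a convex combination of permutations of $(1/2,1/2,0,\dots,0)$, and convexity gives $\sum_aq^{\Omega_a}\delta^{1-\Omega_a}\le e^{-B}$. If $m=2$, assign $0$ to the heaviest class and $1$ to the others. Then $\Omega_0\in[1/3,2/3]$, and convexity bounds the same sum by $e^{-\Bf}$.
\end{proof}

The code must be restarted as the buffer changes, and the restart times must be visible in the output. Let $N=\lceil r^{1/3}\rceil$ and $R=4mN^2+3N$. For $x\in\Acal^{\mathbb Z}$, call a time $t$ \emph{periodic} if, for some $1\le j\le N$,
\[
x_u=x_{u-j}\qquad\text{for all }t-2N\le u\le t-1.
\]
In that case put $\hat x_t=x_{t-j}$ for the least such $j$. A periodic time with $x_t\ne\hat x_t$ is a \emph{break}.

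\begin{lemma}[Markers]\label{lem:markers}
The $N$ times following a break are nonperiodic. Moreover, there is a shift-invariant rule that decides from $x_{t-R}^{t-1}$ whether $t$ is a \emph{marker}, such that markers are more than $N$ apart and every nonperiodic time $t$ has a marker in $[t,t+R]$.
\end{lemma}

\begin{proof}
Suppose that $t$ is periodic with period $j$ and that some $t'\in(t,t+N]$ is periodic with period $j'$. Then $x_u=x_{u-j'}$ for $t-N\le u\le t$. Hence $x_t=x_{t-j'}=x_{t-j'-j}=x_{t-j}$, and $t$ is not a break.

Label each time $t$ by the word $x_{t-2N}^{t-1}$, encoded injectively in $K=2mN$ bits. Let $T_0$ be the set of nonperiodic times. Distinct members of $T_0$ within distance $N$ have different labels. For $i=1,\dots,K$, obtain $T_i$ from $T_{i-1}$ by deleting each member whose $i$th bit is $1$ and which is within distance $N$ of a member whose $i$th bit is $0$.

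Members of $T_i$ within distance $N$ agree in their $i$th bit. Thus distinct members of $T_K$ are more than $N$ apart. A time deleted in round $i$ is within distance $N$ of $T_i$, so every member of $T_0$ is within distance $KN$ of $T_K$. By induction, membership of $t$ in $T_i$ depends only on $x_{t-iN-3N}^{t+iN-1}$. Declare $t$ a marker when $t-KN\in T_K$. Since $R=2KN+3N$, all the claims follow.
\end{proof}

We can now define the machine. Set $X_t=0$ for $t\le0$. Its state before emitting $X_t$ is
\[
U_t=(s_t,\,i_t,\,\mathbf y_t,\,X_{t-R}^{t-1}),
\]
consisting of a buffer state, a message, a received word, and the recent output. Initially $i_1=s_1$ and $\mathbf y_1=\emptyset$. One step proceeds as follows.
\begin{enumerate}
\item Choose the target symbol $c_t=\hat X_t+1$ if $t$ is periodic, and $c_t=c(i_t,\mathbf y_t)$ otherwise.
\item Draw $Z_t$ from $p_{s_t}$, emit $X_t=c_t+Z_t$, and set $s_{t+1}=f(s_t,Z_t)$.
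\item If $t+1$ is a marker, set $i_{t+1}=s_{t+1}$ and $\mathbf y_{t+1}=\emptyset$. Otherwise keep the message and the word, appending $X_t$ to the word if $t$ is nonperiodic.
\end{enumerate}
Since $Z_t=X_t-c_t$, the update has the form $U_{t+1}=F(U_t,X_t)$. In a state $u$ with target $c$, the output law $\bar p_u$ satisfies
\begin{equation}\label{eq:rows}
\bar p_u\in\Delta_\delta,\qquad \bar p_u\le e^\gamma v_c.
\end{equation}
By Lemma~\ref{lem:markers}, each time recorded in $\mathbf y_t$ is either the latest marker or lies in $(t-R,t)$. Thus $|\mathbf y_t|\le R$, and the set $\Ucal$ of reachable states has size
\begin{equation}\label{eq:J}
J\le|\Scal|^2m^{2R+1}=e^{O(r^{2/3})}.
\end{equation}
Put
\begin{equation}\label{eq:eta}
\eta=e^{-r(\Bf-3\gamma)}.
\end{equation}

\begin{lemma}[Decoding from a sliding window]\label{lem:decode}
For all large $r$ there is a map $\hat u:\Acal^r\to\Ucal$ such that $\Pp\{\hat u(X_{t-r}^{t-1})\ne U_t\}\le\eta$ for every $t>r$.
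\end{lemma}

\begin{proof}
Renumber time so that the window is $x_1^r$ and the state to be found is $U_{r+1}$. Let $\tau$ be the first marker in $(R,r+1]$, or $r+2$ if there is none. It is a function of the window. We count $\tau=r+2$ as an error.

If $\tau=k$, Lemma~\ref{lem:markers} shows that all times in $(R,k-R)$ are periodic, and hence that no time in $(R,k-R-1)$ is a break. At each of the latter times the machine emits $\hat X_t$, which differs from its target. By \eqref{eq:rows}, this has conditional probability at most $e^\gamma\delta\le e^{-\Bf+\gamma}$. Therefore
\begin{equation}\label{eq:tau}
\Pp\{\tau=k\}\le e^{-(k-2R-2)(\Bf-2\gamma)}.
\end{equation}

Suppose $\tau=k\le r+1$. For each $s\in\Scal$, the decoder runs the update rule along $x_k^r$ from the state $(s,s,\emptyset,x_{k-R}^{k-1})$. It obtains targets $c_t^s$ and computes the score
\[
\Pi_s=\prod_{t=k}^rv_{c_t^s}(x_t).
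\]
It returns the final state of a run with maximal score, with ties broken in a fixed order. If that state is not in $\Ucal$, it returns a fixed element of $\Ucal$.

The event $\{\tau=k\}$ is determined by the symbols before time $k$. Condition on all of them, let $s$ be the true buffer state at time $k$, and put $n=r+1-k$. The run started from $s$ is the true run, and $x_k^r$ has conditional probability at most $e^{\gamma n}\Pi_s$. An error requires some $s'$ with $\Pi_{s'}\ge\Pi_s$ whose run ends in a different state. The two runs then have different messages at every marker in $[k,r]$, since otherwise their states would coincide from that marker on. They have the same markers, periodic times, and words $\mathbf y_t$, and the same targets at periodic times.

At a nonperiodic time put $\psi_t(a)=\phi(a\mid\mathbf y_t)$. At a periodic time put
\[
\psi_t(\hat x_t)=\delta,\qquad \psi_t(a)=\delta\,v_{\hat x_t+1}(a)\quad(a\ne\hat x_t).
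\]
The function $\psi_t$ depends only on symbols before time $t$. By \eqref{eq:code} and $2\delta\le e^{-\Bf}$, its sum is at most $e^{-\Bf+\gamma}$. The interval $[k,r]$ contains at most $r/N+1$ markers and at most $r/N+1$ breaks. Apply \eqref{eq:code} to the stretch following each marker, and pay a factor $1/\delta$ at each break. For every string that causes an error, this gives
\[
\Pi_s\le\sqrt{\Pi_s\Pi_{s'}}\le(r^C/\delta)^{r/N+1}\prod_{t=k}^r\psi_t(x_t).
\]
The right side does not depend on $s'$. Summing it successively over $x_r,\dots,x_k$ bounds the conditional error probability by $e^{-n(\Bf-2\gamma)+o(r)}$, uniformly in $k$ and in the past. Multiply by \eqref{eq:tau} and sum over $k$, using \eqref{eq:tau} alone for $k=r+2$. Since $R=o(r)$, the total is at most $e^{-r(\Bf-2\gamma)+o(r)}\le\eta$.
\end{proof}

It is tempting to define a Markov source by $P_w=\bar p_{\hat u(w)}$. However, Lemma~\ref{lem:decode} says nothing about how that source recovers from a decoding error, or about how fast it mixes. We obtain both properties by choosing the rows through an optimal control problem. We use the following standard fact \cite[Sec.~6.2]{Put}: a discounted Markov decision problem with finitely many states and actions has a deterministic stationary policy that is optimal, from every initial state, among all history-dependent policies.

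\begin{lemma}[Passage to order $r$]\label{lem:markov}
For all large $r$ there is a stationary source of order $r$, with every row in $\{\bar p_u:u\in\Ucal\}$, such that $\sigma^2\le Cr^6J^3\eta$.
\end{lemma}

\begin{proof}
Take $r$ so large that $64J^2r^2\eta\le1$ and that the failure probability in Lemma~\ref{lem:buffer} is at most $\eta$. Extend $G$ to $\Ucal$ through the buffer coordinate.

Consider the decision problem with states $w\in\Wcal$ and actions $u\in\Ucal$. Action $u$ draws a symbol $a$ from $\bar p_u$ and moves to the updated context $w'$. Call this step \emph{clean} if
\[
u=\hat u(w),\qquad F(u,a)=\hat u(w'),\qquad -\log\bar p_u(a)=h_0+G(F(u,a))-G(u),
\]
and \emph{dirty} otherwise. For a bounded sequence of random variables write $\langle\omega_t\rangle=\eta\sum_{t\ge1}(1-\eta)^{t-1}\E\omega_t$.

One history-dependent policy ignores the initial context, simulates the machine from $U_1$, and plays $U_t$ at step $t$. By Lemmas~\ref{lem:buffer} and~\ref{lem:decode}, each step $t>r$ is dirty with probability at most $3\eta$. Hence $\langle\ind\{\text{dirty}\}\rangle\le(r+3)\eta\le4r\eta$. There is also a state $u_*$, independent of the initial context, with $\langle\ind\{U_t=u_*\}\rangle\ge1/J$.

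Put $\lambda=8Jr\eta$, and assign to a step the cost
\[
\ind\{\text{the step is dirty}\}-\lambda\,\ind\{\text{the action is }u_*\}.
\]
The simulating policy has normalized discounted cost at most $4r\eta-\lambda/J=-\lambda/(2J)$ from every initial context. The same bound therefore holds for an optimal stationary policy $w\mapsto u(w)$. Define the source by $P_w=\bar p_{u(w)}$. Let $d(w)$ be the probability of a dirty step from $w$, let $\Wcal_*=\{w:u(w)=u_*\}$, and define the stochastic matrix
\[
\sR=\eta\sum_{j\ge0}(1-\eta)^j\sP^j.
\]
The cost bound reads $\sR d-\lambda\sR\ind_{\Wcal_*}\le-\lambda/(2J)$. It implies the pointwise inequalities
\begin{equation}\label{eq:control}
\sR d\le\lambda,\qquad \sR\ind_{\Wcal_*}\ge\frac1{2J}.
\end{equation}

We first deduce a mixing bound. Let $\mu_*$ be the law of the first $r$ symbols of the machine started at $u_*$. If $w\in\Wcal_*$ and all steps from $w$ along $x\in\Acal^r$ are clean, then the actions follow $F$, so $\sP^r(w,x)=\mu_*(x)$. The total variation distance between $\sP^r(w,\cdot)$ and $\mu_*$ is thus at most $\sum_{j=0}^{r-1}\sP^jd(w)$. The matrices $\sR$ and $\sP$ commute, so \eqref{eq:control} gives, for every $k:\Wcal\to[0,1]$,
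\[
\sR\sP^rk\ge\frac{\mu_*(k)}{2J}-r\lambda,
\]
where $\mu_*(k)$ is the mean of $k$ under $\mu_*$. Apply this to $k$ and to $1-k$, and use $r\lambda\le1/(8J)$. After rescaling, we obtain for every real function $k$ on $\Wcal$
\begin{equation}\label{eq:contraction}
\osc(\sR\sP^rk)\le\Bigl(1-\frac1{4J}\Bigr)\osc k.
\end{equation}

Now run the source in stationarity, and put
\[
e_t=I_t-h_0-G(\hat u(W_{t+1}))+G(\hat u(W_t)).
\]
The terms in $G$ telescope, so the sequence $e_t$ has asymptotic variance $\sigma^2$. It vanishes at clean steps and is bounded in absolute value by $D=b+2r^2$. Let $\bar e(w)=\E[e_t\mid W_t=w]$. By \eqref{eq:control} and $\pi\sR=\pi$,
\[
|\sR\bar e|\le D\lambda,\qquad \E|e_t|\le D\lambda.
\]
Let $k=\sum_{j\ge0}\sP^j(\bar e-\E e_1)$, so that $(\sI-\sP)k=\bar e-\E e_1$, where $\sI$ is the identity matrix. From $\sI-\sR=\frac{1-\eta}\eta\sR(\sI-\sP)$ we get
\[
k-\sR\sP^rk=\Bigl(\frac{1-\eta}\eta\,\sI+\sum_{j=0}^{r-1}\sP^j\Bigr)\sR(\bar e-\E e_1).
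\]
The right side has oscillation at most $2D\lambda(\eta^{-1}+r)\le32DJr$. By \eqref{eq:contraction}, $\osc k\le128DJ^2r$. Summing the autocovariances of $e_t$ now gives
\[
\sigma^2=\Var(e_1)+2\Cov\bigl(e_1,k(W_2)\bigr)\le(D+2\osc k)\,\E|e_1|\le257D^2J^2r\lambda\le Cr^6J^3\eta.\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
By \eqref{eq:xi}, $I_t$ differs from $\xi_t-g(W_{t+1})$ by a function of $W_t$. Hence Lemma~\ref{lem:poisson} gives
\[
\nu=\E\Var(I_t\mid W_t)\le2\sigma^2+2\Var g(W)\le e^{rB+C\sqrt r}\sigma^2.
\]
This proves $\sigma^2>0$ and the upper bound in \eqref{eq:range}.

Divide \eqref{eq:overlap} by $d^2$ and let $d\to\infty$. Any two rows of $\sP^r$ are then seen to be at total variation distance at most $1-\kappa$, where $\kappa=e^{-rB-C\sqrt r}$. The operator $k\mapsto\sP^jk-\E k(W)$ thus has norm at most $2(1-\kappa)^{\lfloor j/r\rfloor}$ on $L^\infty(\pi)$, and norm at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $2(1-\kappa)^{\lfloor j/r\rfloor/2}$. Let $\sigma_H^2$ be the asymptotic variance of the sequence $H_{W_t}$. Summing its autocovariances gives
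\[
\sigma_H^2\le4\sum_{j\ge0}(1-\kappa)^{\lfloor j/r\rfloor/2}\Var(H_W)\le\frac{8r}\kappa\Var(H_W).
\]
The variables $I_t-H_{W_t}$ are martingale differences of variance $\nu$. The triangle inequality in $L^2$ yields
\begin{equation}\label{eq:triangle}
|\sigma-\sqrt\nu|\le\sigma_H,
\end{equation}
and \eqref{eq:stability} follows.

Finally, each $p\in\Delta_\delta$ has a symbol with $-\log p(a)\ge\log m\ge H(p)$. Hence $V(p)\ge\delta(\log m-H(p))^2$, and so $\Var(H_W)\le\nu/\delta$. Together with \eqref{eq:stability}, this gives $\sigma^2\le e^{rB+C\sqrt r}\nu$, the lower bound in \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take the source of Lemma~\ref{lem:markov}. By \eqref{eq:rows} and $e^\gamma\delta<1/m$, every row is nonuniform, lies in $\Delta_\delta$, and is within $e^\gamma-1$ of a vertex. For small $\gamma$, this distance is at most $\epsilon$ and every row has varentropy at least $V_\delta-\epsilon$. By \eqref{eq:J} and \eqref{eq:eta}, $\sigma^2\le e^{-r(\Bf-4\gamma)}$ for large $r$. It remains to require $4\gamma\le\epsilon$.
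\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Put $\delta'=\delta+e^{-\beta r/2}/r$, and let $v_1'$ be the vertex of $\Delta_{\delta'}$ favoring $1$. The entropy of a vertex has derivative $(m-1)\log(q/\delta)>0$ in $\delta$. Hence $\Theta=H(v_1')-H(v_0)$ is positive and of exact order $e^{-\beta r/2}/r$. We use only the rows $v_0$ and $v_1'$. Then $\nu\to V_\delta$, and $\Var(H_W)\le\Theta^2\le e^{-\beta r}\nu$ for large $r$. It suffices to arrange that $\sigma^2\ge e^{r(B-\beta)-O(r^{2/3})}$.

Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi(a)=0$ otherwise, and put $\Sigma(w)=\sum_i\chi(w_i)$. List the contexts in nonincreasing order of $\Sigma$, and let $\Wcal_j$ consist of the first $j$. Let $\pi_j$ be the stationary law of the source with row $v_0$ on $\Wcal_j$ and row $v_1'$ elsewhere. We choose the source given by the least $j$ with $\pi_j(\Wcal_j)\ge1/2$.

Passing from $j-1$ to $j$ changes the row of one context. It multiplies the probability of each excursion from that context by a factor in $[\delta,1/\delta]$. A stationary probability is the expected number of visits in an excursion divided by the expected length of the excursion, so $\pi_j\ge\delta^2\pi_{j-1}$. Each context has stationary probability at most $q^r$. Thus $1-\pi_j(\Wcal_j)\ge\delta^2(1/2-q^r)$, and for large $r$ each of the two rows is used with probability at least $\kappa=\delta^2/3$.

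Let $\lambda$ be the value of $\Sigma$ at the $j$th context. If $\lambda\le0$, put $p=v_0$. Otherwise put $p=v_1'$ and reverse the signs of $\chi$, $\Sigma$, and $\lambda$. In both cases,
\[
\lambda\le0,\qquad P_w=p\ \text{ if }\Sigma(w)>\lambda,\qquad \Pp\{\Sigma(W)\ge\lambda\}\ge\kappa,\qquad |H(p)-h|\ge\kappa\Theta.
\]
Under either row, the mean of $\chi$ is at most $\bar\chi=\sum_ap(a)\chi(a)\le1-\delta$. Under the vertex $v_0$ or $v_1$ corresponding to $p$, the mean of $(\delta/q)^{\chi/2}$ is $e^{-B}$. Since $v_1'\le(1+1/(r\delta))v_1$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
p^{\otimes r}\{\Sigma\le0\}\le e^{1/\delta}e^{-rB}.
\end{equation}

Put $\ell=\lceil3r^{2/3}/\delta\rceil$ and $T=\lfloor e^{rB}/r\rfloor$. Consider the event that $\Sigma(W_1)\ge\lambda$, that
\[
\sum_{i=1}^t\chi(X_{i-r})\le t\bar\chi+r^{2/3}\qquad(1\le t\le r),
\]
and that $\chi(X_1)=\dots=\chi(X_\ell)=1$. By Azuma's inequality, its probability is at least $\kappa\delta^\ell/2$ for large $r$.

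Fix a past in this event, and suppose for the moment that $X_{\ell+1},X_{\ell+2},\dots$ are i.i.d.\ with law $p$. The following three statements each hold with probability $1-o(1)$. First, by Hoeffding's inequality,
\[
\Sigma(W_{t+1})\ge\lambda+\ell(1-\bar\chi)-2r^{2/3}>\lambda\qquad(\ell\le t\le r).
\]
Second, $\Sigma(W_{t+1})>0\ge\lambda$ for $r<t<\ell+T$. This follows from \eqref{eq:chernoff} and a union bound, because the forced symbols can only increase $\Sigma$. Third,
\[
\Bigl|\sum_{t=\ell+1}^{\ell+T}\bigl(-\log p(X_t)-H(p)\bigr)\Bigr|\le\frac{\kappa\Theta T}2,
\]
by Chebyshev's inequality and $T\Theta^2\to\infty$.

Along a continuation $X_{\ell+1}^{\ell+T}$ satisfying the first two statements, the actual source uses the row $p$ throughout. It therefore gives that continuation the same probability as the i.i.d.\ law does. Combining this with \eqref{eq:xi} and Lemma~\ref{lem:poisson}, we obtain
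\[
\frac{\kappa\delta^\ell}4\Bigl(\frac{\kappa\Theta T}2\Bigr)^2
\le\E\Bigl(\sum_{t=\ell+1}^{\ell+T}(I_t-h)\Bigr)^2
\le2T\sigma^2+8\Var g(W)\le e^{rB+C\sqrt r}\sigma^2.
\]
The left side is $e^{r(2B-\beta)-O(r^{2/3})}$, which proves the required bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Equation \eqref{eq:inf} follows from \eqref{eq:range} and Proposition~\ref{prop:small} with $\beta=0$. The other statements follow from \eqref{eq:range} and \eqref{eq:large}, by letting $r\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For the sources in question, \eqref{eq:stability} gives $(\sigma/\sqrt\nu-1)^2\le e^{r(B-\beta)+C\sqrt r}$. If $\beta>B$, then $\sigma^2/\nu\to1$ uniformly. If $\beta<B$, then $\nu/\sigma^2\ge e^{-r(B-\beta)-o(r)}$, and Proposition~\ref{prop:small} gives the matching example.
\end{proof}

\section{Interpretation}\label{sec:interpretation}
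The sum of the innovations $I_t-H_{W_t}$ over $n$ steps has variance $n\nu$ for every source. When all contexts have the same entropy, this fluctuation appears entirely in the accumulated information. The buffer moves almost all of it into the accumulated context entropies. Each adjustment of $H_w$ is small, but the adjustments persist until the past excess has been repaid.

This effect does not depend on learning. For the predictor that knows the source and issues $Q_t=P_{W_t}$, the limiting mean-square-error ratio of the two quantities in \eqref{eq:LS} is $\sigma_H^2/\sigma^2$. By \eqref{eq:triangle} it is at least $(\sqrt\nu/\sigma-1)^2$, which is exponentially large for the sources of Theorem~\ref{thm:large}.

Both extremes depend on how reliably a source can remember. Proposition~\ref{prop:small} stores one bit and uses it to sustain a deviation of the information. Theorem~\ref{thm:large} stores a buffer with polynomially many states and uses it to cancel deviations. With at least three symbols, feedback protects polynomially many messages with the same exponent as two, which explains why the two exponents agree.

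The order of limits matters. The factor $\rho$ describes $n\to\infty$ for a fixed source, and only afterwards do we let $r$ grow. We make no claim about the sample size at which the mean-square-error ratio comes close to $\rho$.

\section{Conclusion and Outlook}\label{sec:conclusion}
Uniformly positive transition probabilities do not keep the Markov factor bounded as the order grows. For a fixed alphabet of at least three symbols and fixed $\delta$, its extreme values at order $r$ are $1+e^{-rB+o(r)}$ and $e^{rB+o(r)}$. For every alphabet size, the factor two is guaranteed when $\Var(H_W)/\nu$ decays with an exponent larger than $B$, and it can fail at any smaller exponent.

We have not determined the upper exponent for binary sources. Berlekamp's converse for three or more messages does not apply directly, because two candidate states of a source can merge and then need not be distinguished. Whether such merging can raise the exponent from $\Bf$ to $B$ is open.

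\section*{Statements and Declarations}
\noindent\textbf{Data availability.} No data or numerical computations were used.

\smallskip
\noindent\textbf{Use of generative artificial intelligence.} The results, proofs, and text were produced by an AI system.

\begin{thebibliography}{99}

\bibitem{Sch}
T. Sch\"urmann, ``Predictive self-entropy in Dirichlet universal coding: A factor-two central limit theorem and a Markov extension,'' arXiv:2611.31297, 2026.

\bibitem{Kon}
I. Kontoyiannis, ``Second-order noiseless source coding theorems,'' \emph{IEEE Transactions on Information Theory}, vol. 43, no. 4, pp. 1339--1341, 1997.

\bibitem{KV}
I. Kontoyiannis and S. Verd\'u, ``Lossless data compression at finite blocklengths,'' arXiv:1212.2668, 2012.

\bibitem{Yus}
A. A. Yushkevich, ``On limit theorems connected with the concept of entropy of Markov chains,'' \emph{Uspekhi Matematicheskikh Nauk}, vol. 8, no. 5, pp. 177--180, 1953.

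\bibitem{Par}
W. Parry, ``Intrinsic Markov chains,'' \emph{Transactions of the American Mathematical Society}, vol. 112, pp. 55--66, 1964.

\bibitem{SV}
S. Sethuraman and S. R. S. Varadhan, ``A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains,'' \emph{Electronic Journal of Probability}, vol. 10, pp. 1221--1235, 2005.

\bibitem{SaV}
M. Santha and U. V. Vazirani, ``Generating quasi-random sequences from semi-random sources,'' \emph{Journal of Computer and System Sciences}, vol. 33, no. 1, pp. 75--87, 1986.

\bibitem{Sko}
M. Skorski, ``Learning finite-memory binary sources,'' arXiv:2610.40845, 2026.

\bibitem{Ber}
E. R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, Massachusetts Institute of Technology, 1964.

\bibitem{NZ}
B. Nakibo\u{g}lu and L. Zheng, ``Errors-and-erasures decoding for block codes with feedback,'' \emph{IEEE Transactions on Information Theory}, vol. 58, no. 1, pp. 24--49, 2012, arXiv:0903.4386.

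\bibitem{Ris}
J. Rissanen, ``Generalized Kraft inequality and arithmetic coding,'' \emph{IBM Journal of Research and Development}, vol. 20, no. 3, pp. 198--203, 1976.

\bibitem{Pas}
R. C. Pasco, ``Source coding algorithms for fast data compression,'' Ph.D. dissertation, Stanford University, 1976.

\bibitem{FM}
N. Farvardin and J. W. Modestino, ``Adaptive buffer-instrumented entropy-coded quantizer performance for memoryless sources,'' \emph{IEEE Transactions on Information Theory}, vol. 32, no. 1, pp. 9--22, 1986.

\bibitem{Zig}
K. Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Problemy Peredachi Informatsii}, vol. 6, no. 2, pp. 87--92, 1970.

\bibitem{Dya}
A. G. D'yachkov, ``Upper bounds on the error probability for discrete memoryless channels with feedback,'' \emph{Problemy Peredachi Informatsii}, vol. 11, no. 4, pp. 13--28, 1975.

\bibitem{Kri}
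W. Krieger, ``On the subsystems of topological Markov chains,'' \emph{Ergodic Theory and Dynamical Systems}, vol. 2, no. 2, pp. 195--202, 1982.

\bibitem{AGLP}
B. Awerbuch, A. V. Goldberg, M. Luby, and S. A. Plotkin, ``Network decomposition and locality in distributed computation,'' in \emph{Proc. 30th IEEE Symposium on Foundations of Computer Science}, 1989, pp. 364--369.

\bibitem{BK}
M. Bramson and S. Kalikow, ``Nonuniqueness in $g$-functions,'' \emph{Israel Journal of Mathematics}, vol. 84, pp. 153--160, 1993.

\bibitem{Put}
M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. New York, NY, USA: Wiley, 1994.

\end{thebibliography}
\end{document}
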